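# The Cost of Learning a First-Order Efficient Design for Probabilistic Value Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The first-order mean squared error (MSE) of a probabilistic-value estimator depends on a sampling law and a working surrogate. The EASE procedure of Liu, Lee, Zhang and Tang (2026) learns both from utility evaluations. We study what this learning costs when nothing is assumed about the utility. For every convex class of laws and every $D$-dimensional linear class of surrogates, one pilot sample of size $O_\epsilon(D^{3/2+\epsilon})$ yields, with high probability, a surrogate whose uncentered first-order criterion, at its best law, is within a factor $O_\epsilon(1)$ of the joint optimum. This bound counts evaluations, not running time. The exponent $3/2$ is optimal, even if further samples may be drawn from adaptively chosen laws in the class. For the size-based laws used by EASE, some surrogate classes require $\Omega(D^{10/9})$ evaluations in the same model. Finally, for the Shapley vector of $n$ players and size-based laws, the best factor relative to the oracle MSE that $m$ evaluations can guarantee on all games, with constant probability, has order $\log n+\log(m/n)\log\log n$. This holds for $n\log^3n\le m\le\exp(n^{1/4})$ with the additive-plus-size surrogates of EASE, and with any linear class if also $m\ge C_\epsilon D^{3/2+\epsilon}$.

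## 1 Introduction

Attribution methods in machine learning distribute a model's performance among training points or features. The usual scores, Shapley values and other probabilistic values, are weighted sums of a utility over exponentially many coalitions. Each evaluation can be expensive, so the accuracy attainable from a limited budget is a central concern.

Liu et al. (2026) show that many Monte Carlo estimators have a leading MSE determined by a sampling law $q$ and a surrogate $h$. They bound the remainder for several estimators with prespecified laws, and they propose EASE, which optimizes over $(q,h)$ jointly. EASE draws a pilot from a fixed reference law, selects a law from a candidate class, and fits the surrogate using draws from that law. No finite-sample guarantee is given for this optimization.

Known results suggest that it should be cheap. Let the surrogate class have dimension $D$. If the law is fixed, the problem is least squares, and $O(D)$ evaluations give a constant-factor approximation (Chen and Price, 2019). If the law is unrestricted, the uncentered criterion reduces to least absolute deviations, and $O(D\log D)$ evaluations suffice (Chen and Dereziński, 2021; Parulekar et al., 2021).

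We show that the classes between these extremes are harder, and we determine the worst-case exponent. A single pilot of size $O_\epsilon(D^{3/2+\epsilon})$ suffices for every convex class of laws, with no tail condition and no dependence on the number of players (Theorem 1). Conversely, procedures whose data-dependent draws come from the candidate class, such as EASE, can need $\Omega(D^{3/2})$ evaluations. For suitable surrogate classes, the cost is superlinear even with the size-based laws that EASE implements (Theorem 2).

Once a good surrogate is available, its sampling law must still be learned. For the Shapley vector and size-based laws, we give a truncated estimator that loses a factor of order $\log n+\log(m/n)\log\log n$ against the oracle. For $n\log^3n\le m\le\exp(n^{1/4})$, no estimator, however adaptive, loses less on all games (Theorem 3). In this range of budgets the oracle first-order MSE is therefore not uniformly attainable, and we identify the order of the gap.

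## 2 Problem Setup for Learning the Design

Let $u:2^{[n]}\to\mathbb R$ be the utility and $\tau(u)=\sum_S\rho(S)u(S)\in\mathbb R^d$ the target. Sampling takes place on a set $\Omega$ of coalitions on which $\lambda(S):=\|\rho(S)\|_2>0$. The contribution of the other coalitions is known. For Shapley values, $\Omega$ omits only $\emptyset$ and $[n]$, which are evaluated directly.

Given a law $q$ on $\Omega$ and a surrogate $h$ shared by all coordinates, the augmented inverse-probability-weighted estimator with $m$ draws has MSE $V(q,h)/m$, where
$$
V(q,h)=W(q,h)-\Big\|\sum_{S\in\Omega}\rho(S)\{u(S)-h(S)\}\Big\|_2^2,\qquad
W(q,h)=\sum_{S\in\Omega}\frac{\lambda(S)^2\{u(S)-h(S)\}^2}{q(S)},
$$
with $0/0=0$. Liu et al. define their oracle law through the *uncentered criterion* $W$.

Fix a compact convex class $\mathcal Q$ of laws that contains a law of full support. Fix a linear space $\mathcal H$ of surrogates, of dimension $D\ge2$ as functions on $\Omega$. Define
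$$
N(f)^2=\min_{q\in\mathcal Q}\sum_{S\in\Omega}\frac{\lambda(S)^2f(S)^2}{q(S)},\qquad
W^*=\min_{h\in\mathcal H}N(u-h)^2,\qquad V^*=\inf_{q\in\mathcal Q,\,h\in\mathcal H}V(q,h).
$$
Thus $N(u-h)^2$ is the criterion of $h$ at its best law. By Cauchy–Schwarz, $N(f)\ge\|\lambda f\|_1$. The letters $c,C$ denote positive absolute constants.

**Two classes of laws.** Let $\Omega$ consist of the proper nonempty coalitions. The class $\mathcal Q_{\rm size}$, used by EASE, contains the laws that are uniform within each size. The class $\mathcal Q_{\rm fix}$ contains the laws that give every size probability $1/(n-1)$ and are arbitrary within sizes. Minimizing over $q$ gives, respectively,
$$
N(f)=\sum_s\Big\{\binom ns\sum_{|S|=s}\lambda^2f^2\Big\}^{1/2},\qquad
N(f)^2=(n-1)\sum_s\Big\{\sum_{|S|=s}\lambda|f|\Big\}^2.\tag{1}
$$

**The Shapley vector.** For $|S|=s$, put $v_s=s(n-s)/n$ and $\theta(S)=\{\mathbf 1_S-(s/n)\mathbf 1\}/\sqrt{v_s}$, a unit vector. The Shapley vector $\phi(u)$ has $\rho(S)=\theta(S)/\{\binom ns\sqrt{v_s}\}$. Write $\mathbb E_s$ for the average over coalitions of size $s$. Then $\mathbb E_s\theta\theta^\top=(I-\mathbf 1\mathbf 1^\top/n)/(n-1)$, so Cauchy–Schwarz gives
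$$
\tfrac{n-2}{n-1}\,W(q,h)\le V(q,h)\le W(q,h)\qquad(q\in\mathcal Q_{\rm size}).\tag{2}
$$
In this case centering is immaterial.

## 3 Pilot Size for Fitting the Surrogate

### 3.1 An Upper Bound for All Convex Classes

**Theorem 1 (Pilot upper bound).** Let $1\le J\le D$ be an integer and put $\alpha_J=\frac32+\frac1{2(2^J-1)}$. There are a reference law $q_0$ and a fitting rule, neither depending on $u$, with the following property. If $0<\delta<1$ and
$$
m\ge CJ^3D^{\alpha_J}\log^2(2D)\log(2/\delta),
$$
then for every $u$, the surrogate $\hat h\in\mathcal H$ fitted from $m$ independent draws from $q_0$ satisfies
$$
N(u-\hat h)^2\le CJ^2\,W^*
$$
with probability at least $1-\delta$.

A fixed $J$ gives a constant factor with $O_\epsilon(D^{3/2+\epsilon})$ evaluations. The choice $J=\lceil\log_2\log_2(2D)\rceil$ gives a factor $O((\log\log D)^2)$ with $D^{3/2}\operatorname{polylog}D$ evaluations. The rule comes from a minimax argument, and we do not claim that it can be computed efficiently.

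The exponent arises from a trade-off. Each possible surrogate error has a law on coalitions that exposes it. Suppose this law is $R$ times denser than the average of all such laws. A rank argument shows that typically $R=O(D)$. A coding argument shows that about $D/\sqrt R$ bits describe the error on the exposing coalitions. Each bit costs about $R$ draws, for a total of $D\sqrt R=O(D^{3/2})$.

### 3.2 Lower Bounds

A *restricted procedure with budget $m$* first evaluates a possibly random list of at most $m$ coalitions, chosen without seeing $u$. It then makes at most $m$ further draws, each from a law in $\mathcal Q$ that may depend on all earlier observations. It outputs any function $\hat h$. This covers Theorem 1, EASE with any reference law, and versions of EASE that update the law after every draw.

**Theorem 2 (Pilot lower bounds).** Let the target be the Shapley value of one player or of all players, let $\kappa\ge1$, and let $n\ge D+3$. Consider either of the following cases.

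(a) $\mathcal Q=\mathcal Q_{\rm fix}$, $D\ge256\kappa^2$ is the square of a prime, and $m\le D^{3/2}/(512\kappa)$.

(b) $\mathcal Q=\mathcal Q_{\rm size}$, $D\ge(17\sqrt\kappa)^9$ is a power of $4$, and $m\le D^{10/9}/(544\sqrt\kappa)$.

There is a $D$-dimensional class $\mathcal H$ such that every restricted procedure with budget $m$ has a game on which $N(u-\hat h)^2>\kappa W^*$ with probability at least $3/8$.

The class $\mathcal H$ has a basis of functions with disjoint supports of at most $\sqrt D$ coalitions each, so its values are easy to compute. One may take $n=D+3$. Part (a) then shows that a budget of $n\operatorname{polylog}n$ can leave a factor $\sqrt n/\operatorname{polylog}n$. For the Shapley vector, (2) extends part (b) to the centered criterion.

**Remark 1 (Comparison with active regression).** Minimizing $N(u-h)$ from few evaluations is an active regression problem. Norms of this variational form appear in structured sparsity (Micchelli et al., 2013), and He and Owen (2014) use the underlying joint convexity for mixture importance sampling with control variates. Musco et al. (2022) obtain near-linear query bounds for $\ell_p$ losses with $p\le2$, about $D^{1.18}$ for the Huber loss, and about $D^2$ for general losses of quadratic growth. Those losses are sums over coordinates, whereas $N$ couples the coordinates. Sparsification of sums of norms (Jambulapati et al., 2023; Manoj and Ovsiankin, 2023) retains whole blocks. Here a block is an entire coalition size, so those results do not bound the number of evaluations.

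## 4 Attainable Error under Size-Based Laws

In this section the target is the Shapley vector, $\mathcal Q=\mathcal Q_{\rm size}$, $n\ge16$ and $m\ge4n$. Define
$$
\Gamma=\log n+\log(m/n)\log\log n .
$$
With $s'=\min(s,n-s)$, put
$$
g_s=\frac1{s'\log(en/s')},\qquad
\gamma_s=g_s\log\frac{em}{s'}=\frac1{s'}+g_s\log\frac mn,\qquad
\Gamma_0=\sum_{s=1}^{n-1}\gamma_s .
$$
Comparison with integrals gives $\Gamma_0\asymp\Gamma$.

**Algorithm 1 (Truncated residual-aware estimation).** The input is a surrogate $h$. Write $f(S)=\{u(S)-h(S)\}/\sqrt{v_{|S|}}$.

1. For each size $s$, draw $m_s=\lceil m\gamma_s/(4\Gamma_0)\rceil$ independent uniform coalitions. Record the root mean square $\hat a_s$ and the maximum $t_s$ of $|f|$. Put $\hat A=\sum_s\hat a_s$.
2. For each $s$ with $\hat a_s>0$, draw $n_s=\lceil m\hat a_s/(4\hat A)\rceil$ new uniform coalitions of size $s$, and average $f\theta\,\mathbb 1\{|f|\le t_s\}$ over them.
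3. Return the sum of these averages plus $\phi(h)+\{(u-h)([n])-(u-h)(\emptyset)\}\mathbf 1/n$.

**Theorem 3 (The cost of learning the law).**

(a) Algorithm 1 uses at most $m$ evaluations. For every $u$ and $h$, its output satisfies
$$\mathbb E\|\hat\phi-\phi(u)\|_2^2\le C\,\Gamma\,N(u-h)^2/m.$$

(b) Let $n$ be sufficiently large and $n\log^3n\le m\le\exp(n^{1/4})$. For every estimator making at most $m$ arbitrary adaptive evaluations, there is a game with $N(u)>0$ on which
$$\|\hat\phi-\phi(u)\|_2^2\ge c\,\Gamma\,N(u)^2/m$$
with probability at least $7/16$.

Since $V^*\le N(u)^2$, part (b) applies to every linear surrogate class. The following corollary matches it.

**Corollary 1 (Oracle inequality).** Let $m\ge8n$. Suppose that either

(i) $\mathcal H$ is any $D$-dimensional class and $m\ge C_\epsilon D^{3/2+\epsilon}$; or

(ii) $\mathcal H$ is the EASE-FO class, spanned by the player indicators, $1$, $\log(1+|S|)$ and $(|S|/n)^2$, and $m\ge Cn\log n$.

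Then a three-stage estimator with at most $m$ evaluations satisfies, for every $u$,
$$\|\hat\phi-\phi(u)\|_2^2\le C'\,\Gamma\,V^*/m$$
with probability at least $0.8$. The constant $C'$ depends only on $\epsilon$ in case (i) and is absolute in case (ii).

For EASE-FO, the optimal factor is thus $\Theta(\log n)$ at $m=n\log^3n$ and $\Theta(\log n\log\log n)$ at $m=n^2$.

**Remark 2 (Comparison with adaptive allocation).** Finite-sample guarantees for adaptive Neyman allocation usually impose a tail or higher-moment condition (Carpentier et al., 2015; Zhao, 2023). Adalina (Li et al., 2026) keeps the law fixed and assumes bounded utilities. Heinrich (2024) studies two-stage allocation for scalar means in mixed norms. His lower bounds use hidden spikes, an idea that goes back to Bahadur and Savage (1956) and that we also use. Our factor is only logarithmic because a rare event has little correlation with $\theta$, as in the level-one inequality of Talagrand (1996).

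## 5 Discussion: Beyond Restricted Designs

**Unrestricted sequential queries.** Theorem 2 does not cover data-dependent queries outside $\mathcal Q$. Such queries identify each of our hard games with $O(D)$ evaluations. Whether they give a near-linear bound for all games and all convex classes remains open.

**Particular classes.** For size-based laws, the worst-case exponent lies between $10/9$ and $3/2$, and we have not determined it. The surrogate classes in Theorem 2 are constructed for the purpose. Corollary 1(ii) shows that a particular class can be easier.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

After multiplying $u$ and every surrogate by $\lambda$, we may assume $\lambda\equiv1$. The function $N$ is a norm, because $(f,q)\mapsto f^2/q$ is jointly convex and $N(f)\ge\|f\|_1$. Operations on functions are pointwise. We first establish three lemmas.

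For $h$ with $N(h)=1$, fix a law $q^h\in\mathcal Q$ attaining the minimum in $N(h)$. On the support of $h$, put $y^h=h/q^h$ and $p^h=h^2/q^h$, and set both to zero elsewhere. Then $p^h$ is a law, $p^h=y^hh$, and $h^2=p^hq^h$.

**Lemma 1 (Certificates).** For all $q\in\mathcal Q$ and all $f$, we have $\sum(y^h)^2q\le1$ and $\sum|y^hf|\le N(f)$.

*Proof.* The derivative of $t\mapsto\sum h^2/\{(1-t)q^h+tq\}$ at $0$ is $1-\sum(y^h)^2q$. It is nonnegative by the optimality of $q^h$. The second claim follows by Cauchy–Schwarz. ∎

**Lemma 2 (Likelihood ratios).** Let $h$ be a finitely supported random unit vector of $\mathcal H$, and put $\bar p=\mathbb Ep^h$ and $b=\mathbb E|h|$. Given $h$, draw $S\sim p^h$ and let $R=p^h(S)/\bar p(S)$. With probability at least $61/64$,
$$
1/64\le R\le4096D\qquad\text{and}\qquad b(S)\le8|h(S)|/\sqrt R.\tag{3}
$$

*Proof.* There are three ways to fail, and we bound each probability by $1/64$. First, $P(R<1/64)\le\sum\bar p/64=1/64$.

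Second, let $\bar q=\mathbb Eq^h\in\mathcal Q$. Cauchy–Schwarz gives $b^2\le\bar p\bar q$, so
$$b(S)^2\le\frac{h(S)^2}{R}\cdot\frac{\bar q(S)}{q^h(S)}.$$
The last ratio has mean $\mathbb E\sum(y^h)^2\bar q\le1$. It therefore exceeds $64$ with probability at most $1/64$.

Third, let $M=4096D$ and $Z_h=\{p^h>M\bar p\}$, so that $\bar p(Z_h)\le1/M$. The kernel $K(h,h')=\sum_{Z_h}y^hh'$ is linear in $h'$ and hence has rank at most $D$. By Cauchy–Schwarz and Lemma 1,
$$
K(h,h')^2\le\Big\{\sum(y^h)^2q^{h'}\Big\}\,p^{h'}(Z_h)\le p^{h'}(Z_h).
$$
Let $\nu$ be the law of $h$, and let $h'$ be an independent copy. Apply $|\operatorname{tr}X|\le\sqrt{\operatorname{rank}X}\,\|X\|_F$ to the matrix with entries $\sqrt{\nu(h)\nu(h')}K(h,h')$. This gives
$$
P(R>M)=\mathbb EK(h,h)\le\{D\,\mathbb EK(h,h')^2\}^{1/2}\le\sqrt{D/M}=1/64.\qquad∎
$$

The trace inequality is used in a similar way by Alon (2009) and by Russo and Van Roy (2016). The next lemma plays the role of the $L_1$ entropy bounds of Bourgain et al. (1989). Its proof uses soft thresholding, following Donoho and Johnstone (1994).

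**Lemma 3 (Gaussian descriptions).** Let $X$ be a finitely supported random element of $\mathcal H$ with $b=\mathbb E|X|$ and $|X|\le2Db$. Let $t>0$ and $\ell=\log\{8D(t+1/t)\}$. There is a centered Gaussian element $G$ of $\mathcal H$, independent of $X$, such that
$$
\operatorname{Var}G(S)\le65\,t^2\ell\,b(S)^2\ \text{ for all }S,\qquad I(X;X+G)\le2D\ell/t,
$$
where $I$ denotes mutual information.

*Proof.* Define recursively $\hat X_k=\mathbb E(X\mid Y_1,\dots,Y_{k-1})$, the nonrandom matrix $\Delta_k=\mathbb E(X-\hat X_k)(X-\hat X_k)^\top$, and $Y_k=X+G_k$. Here $G_k\sim\mathcal N(0,t\Delta_k)$ is independent of everything before it. The vector $X-\hat X_k$ lies almost surely in the range of $\Delta_k$, which is contained in $\mathcal H$. Hence
$$
I(X;Y_k\mid Y_1,\dots,Y_{k-1})\le\mathbb E\,\mathrm{KL}\{\mathcal N(X,t\Delta_k)\,\|\,\mathcal N(\hat X_k,t\Delta_k)\}\le D/(2t).
$$

Fix $S$, and write $w_k=\Delta_k(S,S)$ and $b=b(S)$. Soft thresholding $\eta$ at level $a$ satisfies
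$$|\eta(x+g)-x|\le\min(|x|,2a)+(|g|-a)_+ .$$
For $g\sim\mathcal N(0,\sigma^2)$, we have $\mathbb E(|g|-a)_+^2\le\sigma^2e^{-a^2/(2\sigma^2)}$. Estimate $X(S)$ by $\eta\{Y_k(S)\}$ with $a=\sqrt{2t\ell w_k}$. The conditional mean is at least as accurate, so
$$
w_{k+1}\le4ab+2tw_ke^{-\ell}\le(w_k/4+32t\ell b^2)+w_k/4 .
$$
Since $w_1\le4D^2b^2$, taking $k=\lceil3\ell\rceil+1\le4\ell$ gives $w_k\le65t\ell b^2$. Set $G=G_k$. The chain rule gives $I(X;Y_k)\le kD/(2t)\le2D\ell/t$. ∎

We now prove the theorem in six steps.

**Step 1: Directions and constants.** Let $a_1,\dots,a_D$ be an Auerbach basis of $(\mathcal H,N)$. Thus $N(a_i)=1$, and every unit vector has coefficients in $[-1,1]$. The open sets $\{g:|g-h|<|h|/2\text{ on the support of }h\}$ cover the unit sphere of $\mathcal H$. By compactness, there is a finite set $\mathcal F$ of unit vectors, containing the $a_i$, such that
$$
\text{every unit }g\in\mathcal H\text{ satisfies }|g|\ge|h|/2\text{ for some }h\in\mathcal F.\tag{4}
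$$

Put $L=\log(2D)$ and $B=(4096D)^{\alpha_J-1}$. Define $M_0=1$ and $M_j=B\sqrt{M_{j-1}}$, so that $M_J=4096D$. Put $\bar M_j=128J^2M_j\le2^{19}D^3$. Choose $\Lambda=C_1L$, with $C_1$ an absolute constant large enough that
$$
2\bar M_Je^{-\Lambda/32}\le0.03.\tag{5}
$$
Finally, let $k_j=C_2JDL^2/\sqrt{M_{j-1}}$, with $C_2$ chosen below.

**Step 2: A scheme for each distribution of directions.** A *scheme* consists of a law $\bar p$ on $\Omega$ and, for each $1\le j\le J$, a Gaussian covariance $\Sigma_j$ and a law $\mu_j$ on $\mathcal H$. It *covers $h\in\mathcal F$ at level $j$* if $\mathrm{KL}\{\mathcal N(h,\Sigma_j)\|\mu_j\}\le k_j$ and the set
$$
E=\{S:\ h(S)\ne0,\ \ p^h(S)\le M_j\bar p(S),\ \ \Sigma_j(S,S)\le h(S)^2/\Lambda\}
$$
has $p^h(E)\ge1/(2J)$. We claim that for each law $\nu$ on $\mathcal F$, some scheme covers $h\sim\nu$ at some level with probability at least $1/2$.

Let $\nu^+$ be the equal mixture of $\nu$ and the uniform law on the $a_i$. Define $\bar p$ and $b$ from $\nu^+$ as in Lemma 2. Every unit vector satisfies $|h|\le\sum_i|a_i|\le2Db$. Apply Lemma 3 to $X\sim\nu^+$ with $t=c_0\sqrt{M_{j-1}}/L$. Let $\Sigma_j$ be the covariance of $G$ and $\mu_j$ the law of $X+G$.

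Here $\ell\le C\{1+\log(1/c_0)\}L$. A small absolute $c_0$ and then a large absolute $C_2$ therefore ensure
$$
\Sigma_j(S,S)\le\frac{M_{j-1}\,b(S)^2}{4096\Lambda},\qquad
\mathbb E_{h\sim\nu^+}\mathrm{KL}\{\mathcal N(h,\Sigma_j)\|\mu_j\}=I(X;X+G)\le\frac{k_j}{8J}.
$$
By Markov's inequality, all $J$ divergence conditions hold outside a set of $\nu^+$-probability $1/8$. By Lemma 2, outside another set of probability $6/64$, the coalitions satisfying (3) have $p^h$-mass at least $1/2$.

For such an $h$, some $j$ has the property that the coalitions satisfying both (3) and $M_{j-1}/64\le R\le M_j$ carry mass at least $1/(2J)$. On these coalitions $b^2\le4096h^2/M_{j-1}$, so they belong to $E$. Coverage thus fails with $\nu^+$-probability below $1/4$. Since $\nu\le2\nu^+$, the claim follows.

**Step 3: The reference law.** There are only finitely many possible sets of covered directions. By the minimax theorem, some finitely supported random scheme $\mathfrak s$ covers each $h\in\mathcal F$ with probability at least $1/2$. Set $q_0=\mathbb E_{\mathfrak s}\bar p$.

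Fix $h$. Markov's inequality at each coalition gives $\mathbb E_{\mathfrak s}\,p^h\{\bar p>16Jq_0\}\le1/(16J)$. This mass is therefore at most $1/(4J)$ with probability at least $3/4$. Consequently there are a level $j=j(h)$ and an event $\mathcal A_h$, of probability at least $1/(4J)$, on which $\mathfrak s$ covers $h$ at level $j$ and
$$
E'=E\cap\{\bar p\le16Jq_0\}\quad\text{has}\quad p^h(E')\ge1/(4J).
$$

Let $\mathbb Q_j$ be the law of $(\mathfrak s,Y)$ with $Y\sim\mu_j$ given $\mathfrak s$. Let $\mathbb P_h$ be the law obtained by conditioning $\mathfrak s$ on $\mathcal A_h$ and then drawing $Y\sim\mathcal N(h,\Sigma_{j(h)})$. The chain rule gives
$$
\mathrm{KL}(\mathbb P_h\|\mathbb Q_{j(h)})\le k_{j(h)}+\log(4J).\tag{6}
$$

**Step 4: Tests determined by the description.** For $T=(j,\mathfrak s,Y)$, call a law $p$ on $\Omega$ *admissible* if:

1. $p\le\bar M_jq_0$;
2. on the support of $p$, we have $Y(S)\ne0$ and $Y(S)^2\ge\Lambda\Sigma_j(S,S)/4$;
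3. $\sum p|f|/|Y|\le16JN(f)$ for all $f$.

Order the finitely many laws obtained by conditioning some $p^{h'}$, $h'\in\mathcal F$, on a subset of $\Omega$. Let $p_T$ be the first admissible one, and let $p_T=0$ if there is none. Note that $p_T$ depends on $T$ alone.

Under $\mathbb P_h$, let $E''=\{S\in E':|Y(S)-h(S)|\le|h(S)|/2\}$. Each $S\in E'$ is excluded from $E''$ with probability at most $2e^{-\Lambda/8}$. Hence $p^h(E'')\ge1/(8J)$ with probability at least $1-4e^{-\Lambda/8}\ge0.9$.

On that event, $p=p^h(\cdot\mid E'')$ is admissible. Conditions 1 and 2 follow from the definition of $E'$. Condition 3 follows from $p/|Y|\le16J|y^h|$ and Lemma 1. Thus $\mathbb P_h(p_T\ne0)\ge0.9$.

For the pilot $S_1,\dots,S_m\sim q_0$, define
$$
\hat F_h(f)=\mathbb E_{\mathbb P_h}\frac1m\sum_{i=1}^m\frac{p_T(S_i)}{q_0(S_i)}\min\Big\{\frac{|f(S_i)|}{|Y(S_i)|},1\Big\},
$$
where terms with $p_T(S_i)=0$ vanish. Let $F_h(f)$ be its expectation over the pilot. We write $f=\infty$ when the minimum is replaced by $1$. Then
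$$
F_h(f)\le16JN(f),\qquad F_h(\infty)\ge0.9.\tag{7}
$$

For any $S$, the conditions $p_T(S)>0$ and $|h(S)|<|Y(S)|/2$ together force $|Y(S)-h(S)|>\sqrt{\Lambda\Sigma_j(S,S)}/4$. This has $\mathbb P_h$-probability at most $2e^{-\Lambda/32}$. By (5), every pilot therefore satisfies
$$
\hat F_h(h)\ge\tfrac12\{\hat F_h(\infty)-0.03\}.\tag{8}
$$

**Step 5: Uniform deviations.** We use the PAC-Bayesian method (Catoni, 2007). Fix a function $f_0$. For $x\in[0,1]$,
$$e^x\le1+2x,\qquad e^{-x}\le1-0.6x.$$
For fixed $T$, the summands in $\hat F_h$, divided by $\bar M_j$, are independent variables $Z_i\in[0,1]$. Hence both $\exp\{\sum_i(Z_i-2\mathbb EZ_i)\}$ and $\exp\{\sum_i(0.6\,\mathbb EZ_i-Z_i)\}$ have mean at most $1$.

Use the first with $f=f_0$ and the second with $f=\infty$. Integrate over $\mathbb Q_j$, and apply Markov's inequality at level $\delta/(2J)$ for each $j$. Now apply the Donsker–Varadhan inequality $\mathbb E_{\mathbb P}\xi\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^\xi$ together with (6). With probability at least $1-\delta$, all $h\in\mathcal F$ satisfy
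$$
\hat F_h(f_0)\le2F_h(f_0)+\varepsilon,\qquad \hat F_h(\infty)\ge0.6F_h(\infty)-\varepsilon,\tag{9}
$$
where $\varepsilon=\max_j\bar M_j\{k_j+\log(8J^2/\delta)\}/m$. Since $\bar M_jk_j=128C_2J^3BDL^2$ and $BD\le4096D^{\alpha_J}$, the assumed sample size gives $\varepsilon\le0.01$.

**Step 6: The fitting rule.** Let $\Phi(f)=\max_{h\in\mathcal F}\hat F_h(f)$. This function depends only on the pilot values of $f$. It is continuous, subadditive and nondecreasing in $|f|$. Define
$$\hat N(f)=\inf\{t>0:\Phi(f/t)\le1/20\}.$$
Let $\hat h$ minimize $\hat N(u-h)$ over $\mathcal H$, and set $\hat h=0$ if there is no minimizer.

Let $h^*$ attain $W^*$, and put $r^*=u-h^*$. Apply Step 5 with $f_0=r^*/\{1600JN(r^*)\}$, or with $f_0=0$ if $r^*=0$. Work on the event (9). By (7), $\Phi(f_0)\le0.03$, so $\hat N(r^*)\le1600JN(r^*)$.

By (7)–(9), $\hat F_h(h)\ge1/4$ for all $h\in\mathcal F$. By (4), $\Phi(g)\ge1/8$ for every $g\in\mathcal H$ with $N(g)\ge1$. Since $1/20+1/20<1/8$, subadditivity gives
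$$
N(h_1-h_2)\le\max\{\hat N(u-h_1),\hat N(u-h_2)\}\qquad(h_1,h_2\in\mathcal H).
$$
The sublevel sets of $h\mapsto\hat N(u-h)$ are therefore bounded. They are also closed, so a minimizer exists. Taking $h_1=\hat h$ and $h_2=h^*$ gives $N(\hat h-h^*)\le1600JN(r^*)$. Hence $N(u-\hat h)\le1601J\sqrt{W^*}$. ∎

### A.2 Proof of Theorem 2

Both constructions use the following lemma.

**Lemma 4 (Unseen signs).** Let $Z_1,\dots,Z_M\subseteq\Omega$ be disjoint sets of $z$ coalitions each, with $q(Z_\omega)\le1/M$ for all $q\in\mathcal Q$ and all $\omega$. Let $a$ be a positive function on $\Omega$. For every restricted procedure with budget $m\le zM/16$, there are an index $\omega$ and signs $\xi$ with the following property. On the game $u=a\xi\mathbb 1_{Z_\omega}$, with probability at least $3/8$, we have $|u-\hat h|\ge a$ on at least $z/4$ coalitions of $Z_\omega$.

*Proof.* Choose $\omega$ such that the initial list has at most $m/M$ coalitions in $Z_\omega$ in expectation. Draw independent uniform signs. The later draws contribute at most another $m/M$ in expectation, for a total of at most $z/8$. With probability at least $3/4$, at least $z/2$ coalitions of $Z_\omega$ remain unseen.

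Given the procedure's randomness and observations, the unseen signs are independent and uniform. At each unseen coalition, at least one of the two signs gives $|u-\hat h|\ge a$. With conditional probability at least $1/2$, this happens at half of them or more. Some fixed $\xi$ attains the average. ∎

**Part (a).** Write $D=r^2$ and $K=\lfloor r/(16\kappa)\rfloor\ge r/(32\kappa)$. Take all $M=Kr$ lines in $K$ directions of the plane $\mathbb F_r^2$. Assign a different coalition size to each line $L$. Choose distinct coalitions $S_{x,L}$, $x\in L$, of that size, and let them form $Z_L$.

Put $a=1/\lambda$, and let $\mathcal H$ be spanned by
$$
h_x=a\sum_{L\ni x}\mathbb 1_{\{S_{x,L}\}},\qquad x\in\mathbb F_r^2 .
$$
Every $q\in\mathcal Q_{\rm fix}$ has $q(Z_L)\le1/(n-1)\le1/M$. Also $zM/16=KD/16\ge m$, so Lemma 4 applies. By (1), the game it provides has $N(u-\hat h)^2\ge(n-1)r^2/16$ with probability at least $3/8$.

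The surrogate $\sum_{x\in L}\xi_xh_x$ agrees with $u$ on $Z_L$. Its residual is supported on $(K-1)r$ coalitions. These have different sizes, because every other line meets $L$ at most once. By (1),
$$W^*\le(n-1)(K-1)r<\frac{(n-1)r^2}{16\kappa}.$$

**Part (b).** Write $D=4^\ell$ and $K=\lfloor D^{1/9}/(17\sqrt\kappa)\rfloor\ge D^{1/9}/(34\sqrt\kappa)$. Put $\beta=(1+2^{-1/2})/2<4^{-1/9}$.

Two independent uniform words in $\{1,2\}^\ell$, at Hamming distance $\mathrm d$, have $\mathbb E2^{-\mathrm d/2}=\beta^\ell$. Draw $2K$ words, and for each word sum $2^{-\mathrm d/2}$ over the others. For some outcome these sums average at most $2K\beta^\ell$. Keeping the $K$ words with the smallest sums gives a set $\mathcal C$ with
$$
\sum_{c'\in\mathcal C\setminus\{c\}}2^{-\mathrm d(c,c')/2}\le4K\beta^\ell<\frac1{4\sqrt\kappa}\qquad(c\in\mathcal C).\tag{10}
$$
The retained words are distinct because their sums are below $1$.

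Let $x$ range over the $D$ sequences of $\ell$ pairs of bits. Let $x_c\in\{0,1\}^\ell$ read bit $c_i$ of the $i$th pair, and let $x_{\bar c}$ read the other bits. Assign a different size in $\{2,\dots,n-2\}$ to each pair $(c,v)\in\mathcal C\times\{0,1\}^\ell$. Choose distinct coalitions $S_{x,c}$, where $S_{x,c}$ has the size assigned to $(c,x_c)$.

Put $a(S)=\{\lambda(S)^2\binom n{|S|}\}^{-1/2}$. By (1), $N(f)$ is the sum over sizes of the Euclidean norms of $f/a$. Define
$$
h_x=a\sum_{c\in\mathcal C}\mathbb 1_{\{S_{x,c}\}},\qquad Z_{c,w}=\{S_{x,c}:x_{\bar c}=w\},
$$
and let $\mathcal H$ be the span of the $h_x$.

There are $M=K2^\ell$ sets $Z_{c,w}$, each consisting of $z=2^\ell$ coalitions of different sizes. Hence $q(Z_{c,w})\le1/\binom n2\le1/M$ for $q\in\mathcal Q_{\rm size}$. Also $zM/16=KD/16\ge m$. Lemma 4 provides a game on which $N(u-\hat h)\ge2^\ell/4$ with probability at least $3/8$.

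Consider the surrogate $\sum_{x:\,x_{\bar c}=w}\xi_xh_x$, which agrees with $u$ on $Z_{c,w}$. Let $c'\ne c$ be at distance $k$ from $c$. On $\{x:x_{\bar c}=w\}$, the word $x_{c'}$ takes $2^{\ell-k}$ values, each $2^k$ times. The sizes assigned to $c'$ therefore contribute $2^{\ell-k}2^{k/2}$ to the norm of the residual. By (10), $\sqrt{W^*}<2^\ell/(4\sqrt\kappa)$. ∎

### A.3 Proof of Theorem 3

**Lemma 5 (Rare events).** For a unit vector $w$ and a uniform coalition of size $s$, the variable $\langle w,\theta\rangle$ is sub-Gaussian with variance proxy $Cg_s$. Consequently, for any function $f$ and any event $\mathcal E$ of probability $P$,
$$
\|\mathbb E_s[f\theta\mathbb 1_{\mathcal E}]\|_2^2\le Cg_s\,P\log(e/P)\,\mathbb E_sf^2 .
$$

*Proof.* By complementation, assume $\alpha=s/n\le1/2$. The Kearns–Saul inequality (see Berend and Kontorovich, 2013) states that a Bernoulli$(\alpha)$ variable $X$ satisfies
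$$
\mathbb Ee^{t(X-\alpha)}\le\exp\Big\{\frac{(1-2\alpha)t^2}{4\log((1-\alpha)/\alpha)}\Big\}\qquad(t\in\mathbb R),
$$
with the limiting value at $\alpha=1/2$. The exponent is at most $Ct^2/\log(e/\alpha)$.

The membership indicators of $S$ are negatively associated (Joag-Dev and Proschan, 1983). When the entries of $w$ have one sign, the moment generating function of $\sum_iw_i(\mathbb 1\{i\in S\}-\alpha)$ is thus at most the product of the marginal ones. For general $w$, separate the positive and negative parts and apply Cauchy–Schwarz. Since $v_s\ge s/2$, the first claim follows.

It implies $\mathbb E_s\exp\{\langle w,\theta\rangle^2/(Cg_s)\}\le2$. Jensen's inequality conditional on $\mathcal E$ gives $\mathbb E_s[\langle w,\theta\rangle^2\mathbb 1_{\mathcal E}]\le Cg_sP\log(e/P)$. Apply Cauchy–Schwarz and maximize over $w$. ∎

**Part (a).** The algorithm uses at most $m/2+2n\le m$ evaluations. Put $a_s^2=\mathbb E_sf^2$ and $A=\sum_sa_s$, so that $A=N(u-h)$ by (1). The averages in Algorithm 1 estimate $\sum_s\mathbb E_s[f\theta]$, and the other terms are exact. We bound the bias and the variance conditional on the first stage.

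*Step 1: Bias.* Let $P_s$ be the fraction of coalitions of size $s$ with $|f|>t_s$. Exchangeability gives $\mathbb EP_s\le1/m_s$. The function $x\log(e/x)$ is increasing and concave on $[0,1]$. By Lemma 5, the bias $b_s$ from size $s$ satisfies
$$
\mathbb E\|b_s\|_2^2\le Ca_s^2\,\frac{g_s\log(em_s)}{m_s}\le Ca_s^2\,\frac{\gamma_s}{m_s}\le\frac{C\Gamma_0a_s^2}{m}.
$$
The second inequality uses $m_s\le(em/s')^2$, which holds because $\Gamma_0\ge1$. Minkowski's inequality gives $\mathbb E\|\sum_sb_s\|_2^2\le C\Gamma_0A^2/m$.

*Step 2: Variance.* Let $\tilde a_s^2=\mathbb E_s[f^2\mathbb 1\{|f|\le t_s\}]$, which is zero when $\hat a_s=0$. The conditional variance is at most $(4/m)\sum_s\tilde a_s^2\hat A/\hat a_s$.

Let $k=m_s$. Let $X_1,\dots,X_k$ be the first-stage values of $f^2$ at size $s$, and let $X_0$ be an independent copy. On the event $X_0\le\max_{i\ge1}X_i$, we have $\sum_{i\ge1}X_i\ge\frac12\sum_{i\ge0}X_i$. By exchangeability and Jensen's inequality,
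$$
\mathbb E\frac{\tilde a_s^2}{\hat a_s}
\le\sqrt{2k}\;\mathbb E\frac{X_0}{(\sum_{i\ge0}X_i)^{1/2}}
=\frac{\sqrt{2k}}{k+1}\,\mathbb E\Big(\sum_{i\ge0}X_i\Big)^{1/2}\le\sqrt2\,a_s .
$$
Different sizes are independent, and $\mathbb E\hat a_s\le a_s$. Hence
$$\mathbb E[\tilde a_s^2\hat A/\hat a_s]\le a_s^2+\sqrt2a_s(A-a_s)\le\sqrt2a_sA.$$
The expected variance is therefore at most $6A^2/m$. Adding the two bounds proves (a).

**Part (b).** *Step 1: Find a lightly sampled size.* Let $\Gamma_1$ be the sum of $\gamma_s$ over $\sqrt n\le s\le n/4$. For large $n$, comparison with integrals gives $\Gamma_1\asymp\Gamma$.

Run the estimator on the zero game. For some $s$ in this range, the expected number of queries of size $s$ is at most $\mu:=m\gamma_s/\Gamma_1\le m$. Since $m/n\ge\log^3n$, we have $\Gamma_1\le\sqrt{m/n}$ for large $n$. Together with $\gamma_s\ge1/s$, this gives
$$
\mu\ge(n/s)\sqrt{m/n},\qquad \log\mu\ge\tfrac14\log(em/s).
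$$
Let $k=\lfloor\log\mu/\log(2n/s)\rfloor$. Then $1\le k\le\log m\le s/2$, and
$$
k\ge\frac{\log(em/s)}{8\log(en/s)}=\frac{s\gamma_s}8 .
$$

*Step 2: Hide a set of coalitions.* Choose a uniform set $U$ of $k$ players. The fraction of coalitions of size $s$ that contain $U$ is at least $\{s/(2n)\}^k\ge1/\mu$. Among them, choose a uniform subset $\mathcal B$ of cardinality $\lfloor\binom ns/(8\mu)\rfloor$. Put $P=|\mathcal B|/\binom ns$. Since $\binom ns\ge4^{\sqrt n}\ge16m$, we have $1/(16\mu)\le P\le1/(8\mu)$.

By symmetry, each coalition of size $s$ lies in $\mathcal B$ with probability $P$. For some fixed $(U,\mathcal B)$, the run on the zero game therefore queries $\mathcal B$ with probability at most $1/8$. Otherwise the runs on the two games $\pm\mathbb 1_{\mathcal B}$ coincide. On one of these games, the error is at least $\|\phi(\mathbb 1_{\mathcal B})\|_2$ with probability at least $7/16$.

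*Step 3: Compare with the oracle.* Every player in $U$ has Shapley value $P/s$ in the game $\mathbb 1_{\mathcal B}$. Also $N(\mathbb 1_{\mathcal B})^2=P/v_s\le2P/s$. Thus
$$
\frac{m\|\phi(\mathbb 1_{\mathcal B})\|_2^2}{N(\mathbb 1_{\mathcal B})^2}\ge\frac{mkP}{2s}\ge\frac{k\Gamma_1}{32s\gamma_s}\ge\frac{\Gamma_1}{256}.\qquad∎
$$

### A.4 Proof of Corollary 1

It suffices to use half the budget to find $\hat h$ with $N(u-\hat h)^2\le C'W^*$, with probability at least $0.9$. We then run Algorithm 1 with the other half and apply Theorem 3(a), inequality (2) and Markov's inequality. In case (i), Theorem 1 with a fixed $J$ supplies $\hat h$.

In case (ii), every $h\in\mathcal H$ has the form $\bar h_s+\sqrt{v_s}\langle x,\theta\rangle$ on size $s$. Here $\bar h_s=\mathbb E_sh$, and $x\perp\mathbf 1$ does not depend on $s$. Therefore
$$
N(h)\le\sum_s\frac{|\bar h_s|}{\sqrt{v_s}}+\sqrt{n-1}\,\|x\|_2,\qquad
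\|\lambda h\|_1\ge\sum_s\max\Big\{\frac{|\bar h_s|}{\sqrt{v_s}},\ \frac12\mathbb E_s|\langle x,\theta\rangle|\Big\}.
$$
For $n/4\le s\le3n/4$, Lemma 5 bounds the fourth moment of $\langle x,\theta\rangle$ by $C\|x\|_2^4/n^2$. Its variance is $\|x\|_2^2/(n-1)$, so Hölder's inequality gives $\mathbb E_s|\langle x,\theta\rangle|\ge c\|x\|_2/\sqrt n$. It follows that $N(h)\le C\|\lambda h\|_1$ on $\mathcal H$.

For any $\ell_1$ regression problem with $D$ columns, $O(D\log D)$ responses sampled by Lewis weights give a $2$-approximate minimizer with probability at least $0.9$ (Parulekar et al., 2021). Here $D\le n+3$. We obtain $\hat h$ with
$$\|\lambda(u-\hat h)\|_1\le2\|\lambda(u-h^*)\|_1\le2\sqrt{W^*},$$
where $h^*$ attains $W^*$. Hence $N(\hat h-h^*)\le3C\sqrt{W^*}$, and the triangle inequality completes the proof. ∎
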